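# How Many Bits Does $\mathrm{KL}_{\inf}$ Need? Optimal Discretization Channels for Minimum Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of the minimum relative entropy $\mathrm{KL}_{\inf}$ on $[0,1]^K$ can be derived by rounding the data stochastically to finer and finer grids. We ask whether rounding is the best way to preserve $\mathrm{KL}_{\inf}$ with $b$ bits per observation. We require a single channel, which may use public randomness, to retain a fraction $\eta\in(0,1)$ of $\mathrm{KL}_{\inf}$ for every distribution, up to an additive error $\delta$. The smallest possible error turns out to be
$$\delta=2^{-(2+o(1))\,b\,\Gamma_d(1/\eta)},\qquad \Gamma_d(s)=\int_0^s d^{-\lceil t\rceil}\,\mathrm dt ,$$
where $d=K$ if the channel must serve a ball of candidate means and $d=K-1$ if it serves only one. In the first case, rounding has error of order $2^{-2b/K}$, which is exponentially suboptimal for every $\eta$ and $K$. The optimal channel hashes the digits of the observation. The converse combines the I-MMSE formula with a projection estimate of Marstrand type. As an application, we determine to first order how many bits a sequential test of the mean needs at any given slowdown.

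## 1 Introduction

We ask how much of a constrained minimum divergence survives when each observation is stored in a fixed number of bits. Let $\mathcal X=[0,1]^K$. For a distribution $P$ on $\mathcal X$ and $\mu\in(0,1)^K$,
$$\mathrm{KL}_{\inf}(P,\mu):=\inf_{Q:\,\mathbb E_Q[X]=\mu}\mathrm{KL}(P,Q)=\sup_{u\in\mathcal U_\mu}\mathbb E_P[\log(1+u(X))],\tag{1}$$
where $\mathcal U_\mu$ is the set of affine functions with $u(\mu)=0$ and $u\ge-1$ on $\mathcal X$. The dual formula is due to Honda and Takemura (2010) for $K=1$. Shekhar and Agrawal (2026, Theorem 2.5) prove it for all $K$ using the *mean-preserving channel* $\mathcal K_k$. This channel rounds each coordinate, independently and without bias, to a neighboring multiple of $2^{-k}$. They show that $\mathrm{KL}_{\inf}$ is recovered as $k\to\infty$.

In that argument the channel is only a proof device. However, an optimal level-$\alpha$ sequential test of the mean uses about $\log(1/\alpha)/\mathrm{KL}_{\inf}$ observations. It is therefore natural to view $\mathcal K_k$ as a compression scheme and to ask for the best such scheme.

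A **$b$-bit channel** $\mathcal K$ consists of a public random seed $S$, independent of $X$, and a message $Y$. The message takes at most $2^b$ values and is drawn from a Markov kernel given $(X,S)$. Write $P\mathcal K$ for the law of $(S,Y)$ when $X\sim P$. The divergence that remains after the channel is
$$\mathrm{KL}^{\mathcal K}_{\inf}(P,\mu)=\inf_{Q:\,\mathbb E_Q[X]=\mu}\mathrm{KL}(P\mathcal K,Q\mathcal K).$$
Fix a nonempty compact set $M\subset(0,1)^K$ of candidate means and an efficiency $\eta\in(0,1)$. Define
$$\delta_\eta(\mathcal K)=\sup_{P,\ \mu\in M}\Big\{\eta\,\mathrm{KL}_{\inf}(P,\mu)-\mathrm{KL}^{\mathcal K}_{\inf}(P,\mu)\Big\},\qquad \delta_\eta(b)=\inf_{b\text{-bit }\mathcal K}\delta_\eta(\mathcal K).$$
Thus $\delta_\eta(b)$ is the resolution down to which $b$ bits can guarantee efficiency $\eta$. A single test corresponds to $M=\{\mu\}$, and a confidence sequence to a set $M$ with nonempty interior.

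### 1.1 Related Work and Overview of Our Results

Quantization for testing is a classical subject (Tsitsiklis, 1993). For a *known* pair of distributions at squared Hellinger distance $h$, an alphabet of size $O(\log(1/h))$ retains a constant fraction of $h$ (Bhatt et al., 2021; Pensia et al., 2024). Saha and Ramdas (2026) find optimal two-valued e-variables when a least favorable pair exists. In our problem the channel is fixed before the distributions are chosen, which makes it far more expensive. We use the public-coin model of Acharya et al. (2020).

Closer to our problem are works on adapting to an unknown scale. Cai and Wei (2022) treat distributed Gaussian mean estimation with unknown variance. Mayekar et al. (2021) build quantizers whose mean squared error is linear in the unknown distance to the decoder's side information. We need a squared error that is quadratic in the distance to an unknown hyperplane, with a prescribed constant. We know of no earlier rate for $\delta_\eta(b)$, even for $K=1$.

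Several of our tools are borrowed. The channel uses random binning (Slepian and Wolf, 1973) in its sequential form (Draper et al., 2005). It also uses the random signs of CountSketch (Charikar et al., 2002) and a randomized telescoping sum to remove bias (Rhee and Glynn, 2015). The converse uses the I-MMSE formula (Guo et al., 2005), whose connection with dimension was developed by Wu and Verdú (2011). Its Fourier step follows Kaufman's (1968) proof of Marstrand's projection theorem.

**Overview of our results.** Theorem 3.1 determines the exponent $\lim_b b^{-1}\log_2(1/\delta_\eta(b))$ for every $K$ and $\eta$. When $M$ has nonempty interior, some of its values are as follows.

| $K$ | rounding, any $\eta$ | $\eta=1/2$ | $\eta=1/3$ | $\eta\downarrow0$ |
|---|---|---|---|---|
| 1 | 2 | 4 | 6 | $\infty$ |
| 2 | 1 | 3/2 | 7/4 | 2 |
| 3 | 2/3 | 8/9 | 26/27 | 1 |

For $K=1$, doubling the sample size halves the number of bits needed. For $K\ge2$, each further multiple of the sample size is worth $1/K$ of the previous one. The exponent then has a corner at every integer value of $1/\eta$, and no constant slowdown takes it past $2/(K-1)$.

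**Organization.** Section 2 relates $\delta_\eta$ to the estimation of affine functions and treats rounding. Section 3 contains the main theorem, and Section 4 applies it to sequential testing. The proofs are in the appendices.

## 2 Warmup: Stochastic Rounding

Let $A$ be the reciprocal of the distance from $M$ to the boundary of $\mathcal X$. For $\mu\in M$, every $u\in\mathcal U_\mu$ satisfies $\|\nabla u\|_1\le A$ and $|u|\le A$ on $\mathcal X$. Constants $c,C$ may change from line to line. They never depend on the number of bits, the precision or the distribution.

To preserve the dual in (1), a channel need not reproduce $u(X)$ every time. It may sometimes report almost zero, provided that its average is exactly right.

**Definition 2.1.** A random variable $\hat u$ is a *$(p,\xi,\sigma)$-estimate* of a real number $u$ if $\mathbb E[\hat u]=pu$ and, almost surely, $\hat u$ lies within distance $\xi|u|+\sigma$ of the segment joining $0$ and $u$.

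**Lemma 2.2.** *Let $\eta<p\le1$. There are $\xi_0,C>0$, depending only on $(\eta,p,A)$, with the following property. Let $\sigma\le\xi_0$. Suppose that for every $\mu\in M$ and $u\in\mathcal U_\mu$, some function $\hat u(S,Y)$ is a $(p,\xi_0,\sigma)$-estimate of $u(x)$ on every input $x$. Then $e_u=1+(\eta/p)\hat u$ is bounded above and away from zero, and*
$$\mathbb E[e_u\mid X=x]=1+\eta u(x),\qquad \mathbb E[\log e_u\mid X=x]\ge\eta\log(1+u(x))-C\sigma^2 .\tag{2}$$
*In particular, $\delta_\eta(\mathcal K)\le C\sigma^2$.*

Conversely, a good channel must explain about a fraction $\eta$ of the variance of every affine function. Write $\operatorname{mmse}(U\mid V)=\mathbb E[\operatorname{Var}(U\mid V)]$.

**Lemma 2.3.** *Let $X\sim Q$ have mean $\mu\in M$. Let $\ell$ be affine, with $\ell(\mu)=0$ and $|\ell|\le L$ on $\mathcal X$. Then, for $0<\xi\le1/2$,*
$$\operatorname{mmse}(\ell(X)\mid S,Y)\le(1-\eta+2\xi)\,\mathbb E[\ell(X)^2]+2L^2\xi^{-2}\delta_\eta(\mathcal K).$$

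Call a channel a *rounding* if it has no seed, takes values in a finite set $V\subset\mathcal X$, preserves means, and leaves the points of $V$ unchanged. The channel $\mathcal K_k$ is a rounding with $|V|=(2^k+1)^K$.

**Proposition 2.4.** *We have $\delta_\eta(\mathcal K_k)\le C4^{-k}$. If $M$ has nonempty interior, every rounding $\mathcal K$ has $\delta_\eta(\mathcal K)\ge c|V|^{-2/K}$.*

So the dyadic channel is optimal among roundings, up to a constant factor. Accepting a lower efficiency does not improve the exponent of rounding. These three results are proved in Appendix B.

## 3 The Optimal Channel

For an integer $d\ge1$, let $\Gamma_d(s)=\int_0^sd^{-\lceil t\rceil}\,\mathrm dt$, and put $\Gamma_0=\infty$. The function $\Gamma_d$ interpolates linearly between the partial sums of $d^{-1}+d^{-2}+\cdots$, and it satisfies
$$d\,\Gamma_d(s+1)=1+\Gamma_d(s).\tag{3}$$

**Theorem 3.1.** *Let $d=K$ if $M$ has nonempty interior, and $d=K-1$ if $M$ is a single point. In both cases, for every $\eta\in(0,1)$,*
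$$\lim_{b\to\infty}\frac1b\log_2\frac1{\delta_\eta(b)}=2\,\Gamma_d(1/\eta).$$

Here is an informal explanation. If a point of $[0,1]^d$ is at distance $2^{-t}$ from the hyperplane $\{u=0\}$, the decoder needs its $t$-th binary digit. The decoder knows the hyperplane and the encoder does not. Locating the point along the hyperplane costs $d-1$ bits at each scale up to $t$. Resolving it across the hyperplane costs one more bit at scale $t$. Serving a set $G$ of scales therefore costs
$$|G|+(d-1)\max G\quad\text{bits}.$$
Efficiency $\eta$ requires every scale to be served with probability $\eta$, and $\Gamma_d$ solves this covering problem. If $M=\{\mu\}$, all the hyperplanes pass through $\mu$. Only the direction of $X-\mu$ then needs high precision, which saves one dimension.

### 3.1 Achievability

We first choose the scales to be served, grouped into $m$ blocks.

**Lemma 3.2.** *Let $d\ge1$ and let $s>1$ be rational. There are an integer $m\ge2$ and a random nonempty set $G\subset\{1,\dots,m\}$ such that $\mathbb P(j\in G)=1/s$ for all $j$, and $|G|+(d-1)\max G\le m/\Gamma_d(s)$ always.*

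**Proposition 3.3.** *Let $d\ge1$, let $p\in(0,1)$ be rational, and let $\xi\in(0,1)$. There is a constant $C$ such that, for every $n\ge1$, some channel on $[0,1]^d$ with at most $n/\Gamma_d(1/p)+C$ bits has the following property. For every affine $\ell$, some function $\hat\ell(S,Y)$ is a $(p,\xi,C\|\nabla\ell\|_12^{-n})$-estimate of $\ell(w)$ on every input $w$.*

The main difficulty is bias. Since $\mathrm{KL}_{\inf}$ is of second order in $u$, even a small relative bias would destroy it. We therefore write $\ell(w)$ as an exact telescoping sum along successive mean-preserving roundings, and recover each term from hashes. Random signs give false matches mean zero. The details are in Appendix C.2.

### 3.2 The Converse

Lemma 2.3 turns a channel with $\delta_\eta(\mathcal K)\le\delta$ into a channel on the unit ball $\mathbb B\subset\mathbb R^d$ with the following property. For every random input $W\in\mathbb B$, unit vector $\omega$, number $\phi$ and $\xi\in(0,1/2]$,
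$$\operatorname{mmse}(\omega\cdot W\mid S,Y)\le(1-\eta+2\xi)\,\mathbb E[(\omega\cdot W-\phi)^2]+C(1+\phi^2)\xi^{-2}\delta.\tag{4}$$

Now take $W$ uniform on $\mathbb B$, and let $\omega$ be an independent uniform direction. Put $U=\omega\cdot W$ and $O=(S,Y,\omega)$. Let $q$ be the conditional density of $U$ given $O$. Let $q_k$ be the function obtained by averaging $q$ over the dyadic intervals of length $2^{-k}$. The variable $D_k=\log_2q_k(U)$ measures what the message reveals about the first $k$ digits of $U$.

**Proposition 3.4.** *For a $b$-bit channel satisfying (4), integers $0\le k\le k'$ and $t>0$:*

1. $\mathbb E[D_{k'}-D_k]\ge(\eta-2\xi)(k'-k)-C(1+4^{k'}\xi^{-2}\delta)$.
2. $D_k\le k$, $\ D_{k'}-D_k\le k'-k$, $\ \mathbb E[2^{-D_k}]\le2$, *and* $\mathbb E[2^{D_k-D_{k'}}]\le1$.
3. $\mathbb P\big(D_{k'}>\max\{D_k,\ b-(d-1)k\}+2t+1\big)\le C2^{-t}$.

So $D_k$ must grow at average speed $\eta$, cannot grow faster than speed one, and stops growing once $D_k+(d-1)k$ exceeds $b$. Every channel thus faces the covering problem described above. Appendix C.5 shows that Lemma 3.2 solves it optimally.

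## 4 Statistical Applications

**Sequential Testing.** Let $X_1,X_2,\dots$ be i.i.d. with law $P$. Each passes through the same channel with a fresh seed, and the statistician sees only the outputs. A level-$\alpha$ test of the mean $\mu$ is a stopping time $\tau_\alpha$ that is finite with probability at most $\alpha$ whenever the true mean is $\mu$.

Fix a slowdown $s>1$. Let $b^*(\gamma)$ be the least $b$ for which some $b$-bit channel admits, for every $\mu\in M$, level-$\alpha$ tests with
$$\limsup_{\alpha\downarrow0}\frac{\mathbb E_P[\tau_\alpha]}{\log(1/\alpha)}\le\frac s{\mathrm{KL}_{\inf}(P,\mu)}\qquad\text{whenever }\mathrm{KL}_{\inf}(P,\mu)\ge\gamma .$$
The right side is $s$ times the optimum for uncompressed data.

**Proposition 4.1.** *With $M$ and $d$ as in Theorem 3.1,*
$$\lim_{\gamma\downarrow0}\frac{b^*(\gamma)}{\log_2(1/\gamma)}=\frac1{2\Gamma_d(s)}.$$

For example, take $K=2$ and $s=2$. One candidate mean needs about $\frac14\log_2(1/\gamma)$ bits per observation, while a ball of candidate means needs about $\frac23\log_2(1/\gamma)$. The proof is in Appendix D.

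## 5 Conclusion and Future Work

We have found the exact exponential rate at which a finite channel can preserve a given fraction of $\mathrm{KL}_{\inf}$. Mean-preserving rounding does not attain it, although it is the building block of a channel that does.

Our construction uses public randomness, while the converse covers channels with or without it. For seedless channels and $M$ with nonempty interior, our results only place the exponent between $2/K$ and $2\Gamma_K(1/\eta)$. It would also be useful to find structured hashes with fast decoding, and to determine the exponent for general integral constraints.

## A Additional Background

**Fact A.1 (Donsker–Varadhan).** If $\log e$ is bounded and $\mathbb E_Q[e]=1$, then $\mathrm{KL}(P,Q)\ge\mathbb E_P[\log e]$.

**Fact A.2 (I-MMSE; Guo et al., 2005).** Let $U$ be bounded, and let $Z$ be an independent standard normal variable. With information measured in bits,
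$$\frac{\mathrm d}{\mathrm dt}I(U;U+2^{-t}Z)=4^t\operatorname{mmse}(U\mid U+2^{-t}Z).$$

**Fact A.3 (see Agrawal and Ramdas, 2025, Theorem 3.1).** Let $\tau$ be a stopping time for i.i.d. observations, with $\mathbb P_Q(\tau<\infty)\le\alpha$ and $\mathbb E_P[\tau]<\infty$. Then $\mathbb E_P[\tau]\,\mathrm{KL}(P,Q)\ge\log(1/\alpha)$.

## B Deferred Proofs from Section 2

### B.1 Proof of Lemma 2.2

Fix $x$, and write $u=u(x)\in[-1,A]$ and $a=\eta/p<1$. Then $\hat u=\Theta u+R$, with $\Theta\in[0,1]$ and $|R|\le r:=\xi_0|u|+\sigma$. Take $\xi_0$ small enough that $r\le(1-a)/2$. This gives $(1-a)/2\le e_u\le A+2$.

The function $\psi(t)=t-\log(1+t)$ is convex and vanishes at $0$. With $B=2/(1-a)$, it satisfies $|\psi'(t)|\le B|t|$ for $t\ge-(1+a)/2$. Hence
$$\psi(a\hat u)\le\Theta\,\psi(au)+Br(|u|+r).$$
Since $\mathbb E[\hat u]=pu$, we have $|\mathbb E\Theta-p|\,|u|\le r$. Also $0\le\psi(au)\le Bu^2$. Therefore
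$$\mathbb E[\log e_u]=pau-\mathbb E[\psi(a\hat u)]\ge p\log(1+au)-2Br(|u|+r).$$
Strong concavity of the logarithm on $(0,1+A]$ gives
$$p\log(1+au)\ge\eta\log(1+u)+c_0u^2,\qquad c_0=\frac{\eta(1-a)}{2(1+A)^2}.$$
Finally, $r(|u|+r)\le(\xi_0+2\xi_0^2)u^2+\sigma|u|+2\sigma^2$. For small $\xi_0$ this yields $2Br(|u|+r)\le c_0u^2+C\sigma^2$, which proves (2).

By (2), $e_u$ has mean one under $Q\mathcal K$ whenever $Q$ has mean $\mu$. Fact A.1 and (1) now give $\mathrm{KL}^{\mathcal K}_{\inf}\ge\eta\,\mathrm{KL}_{\inf}-C\sigma^2$. ∎

### B.2 Proof of Lemma 2.3

Put $u=\xi\ell/L\in\mathcal U_\mu$ and $\mathrm dP=(1+u)\,\mathrm dQ$. The density of $P\mathcal K$ with respect to $Q\mathcal K$ is $1+\bar u$, where $\bar u=\mathbb E_Q[u(X)\mid S,Y]$. Let $\Psi(t)=(1+t)\log(1+t)-t$. Since $\Psi''(t)=1/(1+t)$ and $|u|,|\bar u|\le\xi$,
$$\mathrm{KL}_{\inf}(P,\mu)\ge\mathbb E_Q[\Psi(u)]\ge\frac{\mathbb E_Q[u^2]}{2(1+\xi)},\qquad \mathrm{KL}^{\mathcal K}_{\inf}(P,\mu)\le\mathbb E_Q[\Psi(\bar u)]\le\frac{\mathbb E_Q[\bar u^2]}{2(1-\xi)}.$$
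It follows that $\mathbb E_Q[\bar u^2]\ge(\eta-2\xi)\mathbb E_Q[u^2]-2\delta_\eta(\mathcal K)$. Subtract this from $\mathbb E_Q[u^2]$ and multiply by $L^2/\xi^2$. ∎

### B.3 Proof of Proposition 2.4

For $\mathcal K_k$, the variable $u(Y)$ is a $(1,0,A2^{-k})$-estimate of $u(x)$. Lemma 2.2 gives the upper bound for large $k$. For the remaining $k$, use $\delta_\eta\le\log(1+A)$.

For the lower bound, a volume comparison gives $x\in M$ at Euclidean distance at least $c|V|^{-1/K}$ from $V$. Let $R$ be the output law on input $x$. For some coordinate $j$, the function $\ell(y)=y_j-x_j$ has $v:=\mathbb E_R[\ell^2]\ge c|V|^{-2/K}$.

Let $X$ be drawn from $R$ with probability $\theta$ and equal $x$ otherwise, so that its mean is $x$. Given $Y$, it equals $Y$ with probability $\theta$ and $x$ otherwise. Hence $\mathbb E[\ell(X)^2]=\theta v$ and $\operatorname{mmse}(\ell(X)\mid Y)=\theta(1-\theta)v$. Lemma 2.3 with $L=1$ and $\theta=\xi=\eta/4$ gives $2\delta_\eta(\mathcal K)\ge(\eta/4)^4v$. ∎

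## C Deferred Proofs from Section 3

### C.1 Proof of Lemma 3.2

Write $s=l+\theta$, with $l\ge1$ an integer and $0\le\theta<1$. Put $x_i=\Gamma_d(i+\theta)$. Then $x_0=\theta/d$ and $x_l=\Gamma_d(s)=:T$, and $dx_i-x_{i-1}=1$ by (3). Consider the following weighted subsets of $(0,T]$:

- each interval $(x_{i-1},x_i]$ with $2\le i\le l$, with weight $1$;
- the interval $(0,1/d]$, with weight $\theta$;
- the set $(0,x_1]\setminus E_0$, with weight $1$. Here $E_0\subset(0,1/d]$ is a random set of length $\theta/d$ that contains each point with probability $\theta$.

Each of these sets $E$ satisfies $|E|+(d-1)\sup E\le1$. The total weight is $s$, and each point of $(0,T]$ is covered with expected weight $1$.

The numbers $x_i$ are rational, so we can choose $m\ge2$ such that they and $1/d$ are multiples of $T/m$. Divide $(0,T]$ into $m$ equal cells. Take $E_0$ to be a uniformly random union of the right number of cells of $(0,1/d]$. Draw $E$ with probability proportional to its weight, and let $G$ index its cells. ∎

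### C.2 Proof of Proposition 3.3

Take $m$ and $G$ from Lemma 3.2 with $s=1/p$. Put $k=\lceil n/m\rceil$, $\Delta_j=2^{-jk}$ and $\Lambda=11m/\xi$.

**Step 1: The encoder.** Given $w$, draw $V_m$ by applying $\mathcal K_{mk}$ to $w$. For $j=m,\dots,1$, draw $V_{j-1}$ by applying $\mathcal K_{(j-1)k}$ to $V_j$. The grids are nested, so
$$\|V_j-w\|_\infty\le\Delta_j,\qquad\|V_i-V_j\|_\infty\le\Delta_i\quad(i<j).$$
Call $\mathbf v=(v_1,\dots,v_j)$ a *$j$-chain* if each $v_i$ is a grid point of mesh $\Delta_i$ in $[0,1]^d$ and $\|v_i-v_{i'}\|_\infty\le\Delta_i$ for $i<i'$. Then $\mathbf V_j=(V_1,\dots,V_j)$ is a $j$-chain.

The seed is independent of the roundings. It consists of $G$ and, given $G$, independent uniformly random functions $h_j$ and $\varepsilon_j$ on $j$-chains, for $1\le j\le m$. The values of $\varepsilon_j$ are $\pm1$. The values of $h_j$ are strings of
$$(d-1+\mathbf 1\{j\in G\})\,k+c_1$$
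bits, where the constant $c_1$ is chosen in Step 3. The message lists $h_j(\mathbf V_j)$ and $\varepsilon_j(\mathbf V_j)$ for $1\le j\le\max G$. Its length is at most
$$km/\Gamma_d(1/p)+m(c_1+1)\le n/\Gamma_d(1/p)+C.$$

**Step 2: A telescoping sum.** If $\ell$ is constant, use $\hat\ell=p\ell$. Otherwise rescale so that $\|\nabla\ell\|_1=1$, and write $x=\ell(w)$. Put $r_j=\Lambda\Delta_j$, and define the 1-Lipschitz functions
$$\chi_0(t)=t,\qquad\chi_j(t)=\operatorname{sgn}(t)\min\{|t|,(2r_j-|t|)_+\}\quad(0<j<m),\qquad\chi_m=0.$$
The numbers $y_j=\chi_{j-1}(x)-\chi_j(x)$ lie between $0$ and $x$ and sum to $x$. For a grid point $v$ of mesh $\Delta_j$, set
$$\beta_j(v)=\mathbb E[\chi_{j-1}(\ell(V_{j-1}))\mid V_j=v]-\chi_j(\ell(v)).$$
The expectation is taken under the rounding kernel, so $\beta_j$ does not depend on $w$. Telescoping gives
$$\sum_{j=1}^m\mathbb E[\beta_j(V_j)]=\mathbb E[\ell(V_0)]=x.\tag{5}$$
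For $j\ge2$ we have $|\beta_j|\le2r_{j-1}$, and $\beta_j(v)=0$ when $|\ell(v)|\ge3r_{j-1}$. We also claim that
$$|\beta_j(V_j)-y_j|\le6|x|/\Lambda+\Delta_m.\tag{6}$$
The difference is a sum of two errors.

- The first is $\mathbb E[\chi_{j-1}(\ell(V_{j-1}))\mid V_j]-\chi_{j-1}(\ell(V_j))$, of size at most $\Delta_{j-1}$. It vanishes if $j=1$ or $|x|\le r_{j-1}/2$, since $\chi_{j-1}$ is then the identity at all the points involved. So its size is at most $2|x|/\Lambda$.
- The second is the change in $\chi_{j-1}-\chi_j$ between $x$ and $\ell(V_j)$. For $j=m$, its size is at most $\Delta_m$. For $j<m$, its size is at most $2\Delta_j$ and it vanishes if $|x|\le r_j/2$, so its size is at most $4|x|/\Lambda$.

**Step 3: Collisions.** Let $\mathcal S_1$ be the set of all 1-chains. For $j\ge2$, let $\mathcal S_j$ be the set of $j$-chains with $|\ell(v_j)|\le\Lambda r_{j-1}$. The *hash* of a $j$-chain is the list of values of $h_1,\dots,h_j$ on its prefixes.

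Fix $G$, an index $j\in G$ and $\mathbf v\in\mathcal S_j$. We count the chains $\mathbf v'\in\mathcal S_j$ that first differ from $\mathbf v$ at index $i$. The point $v'_j$ lies in a fixed cube of side $2\Delta_{i-1}$, so each of its coordinates has at most $3\cdot2^{(j-i+1)k}$ possible values. Some coordinate of $\nabla\ell$ has size at least $1/d$. Given the other coordinates of $v_j'$, this one has at most $2d\Lambda^22^k+1$ possible values. Given $v'_j$, the earlier entries have at most $3^{dm}$ possibilities. The count is therefore at most
$$C_1\,2^{((d-1)(j-i+1)+1)k},\qquad C_1=C_1(d,m,\Lambda).$$

For each such chain, the prefixes of lengths $i,\dots,j$ all differ from those of $\mathbf v$. Since $j\in G$, it shares the hash of $\mathbf v$ with probability at most $2^{-((d-1)(j-i+1)+1)k-c_1}$.

Let $\rho_j(\mathbf v,G)$ be the probability, given $G$, that no other chain of $\mathcal S_j$ shares the hash of $\mathbf v$. Choose $c_1$ so that $mC_12^{-c_1}\le1/\Lambda$. This choice does not depend on $\ell$, and the union bound gives $\rho_j\ge1-1/\Lambda\ge2/3$.

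**Step 4: The decoder.** Let $j\in G$. If exactly one chain $\mathbf v\in\mathcal S_j$ has the received hash of $\mathbf V_j$, put
$$\hat\beta_j=\frac{\beta_j(v_j)}{\rho_j(\mathbf v,G)}\,\varepsilon_j(\mathbf v)\,\varepsilon_j(\mathbf V_j).$$
Otherwise put $\hat\beta_j=0$. Define $\hat\ell=\sum_{j\in G}\hat\beta_j$. Condition on $G$ and on the roundings, and consider two cases.

- Suppose $\mathbf V_j\in\mathcal S_j$. A unique match must be $\mathbf V_j$ itself. So $\hat\beta_j$ equals $\beta_j(V_j)/\rho_j$ with probability $\rho_j$, and is zero otherwise. By (6), $|\beta_j(V_j)/\rho_j-y_j|\le11|x|/\Lambda+2\Delta_m$.
- Suppose $\mathbf V_j\notin\mathcal S_j$. Then $j\ge2$ and $\beta_j(V_j)=0$. Any match differs from $\mathbf V_j$, so the two signs are independent and $\hat\beta_j$ has mean zero. Moreover $|x|\ge\Lambda r_{j-1}/2$, so $|\hat\beta_j|\le3r_{j-1}\le6|x|/\Lambda$.

In both cases $\hat\beta_j$ has conditional mean $\beta_j(V_j)$. Since $\mathbb P(j\in G)=p$, equation (5) gives $\mathbb E[\hat\ell]=px$.

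In both cases $\hat\beta_j$ is also within $11|x|/\Lambda+2\Delta_m$ of either $0$ or $y_j$. Any sum of a subset of the $y_j$ lies between $0$ and $x$. Hence $\hat\ell$ is within $\xi|x|+2m2^{-n}$ of the segment joining $0$ and $x$. ∎

### C.3 Proof of Theorem 3.1: Achievability

Fix a rational $p\in(\eta,1)$, and take $\xi_0<1$ from Lemma 2.2. If $M$ has nonempty interior, apply Proposition 3.3 with $d=K$, $\xi=\xi_0$ and $\ell=u$.

If $M=\{\mu\}$, put $z=x-\mu$ and let $i$ be the first index maximizing $|z_i|$. Define $w\in[0,1]^{K-1}$ by $w_{i'}=(1+z_{i'}/z_i)/2$ for $i'\ne i$, with $w=0$ if $z=0$. Every $u\in\mathcal U_\mu$ factors as $u(x)=z_i\,\ell_i(w)$, where $\ell_i$ is affine, $|\ell_i|\le A$ and $\|\nabla\ell_i\|_1\le2A$.

Let $\xi=\xi_0/3$. Send $i$ and the message of Proposition 3.3 for $w$. Also send an independent unbiased rounding $\hat z$ of $z_i$ to its neighbors in $\{0\}\cup\{\pm2^{-n}(1+\xi)^l:l\ge0\}$. This rounding takes $O(n)$ values and satisfies $|\hat z-z_i|\le\xi|z_i|+2^{-n}$.

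The product $\hat z\hat\ell_i$ has mean $pu(x)$. Writing $\hat\ell_i=\Theta\ell_i(w)+R$ as in Appendix B.1, we get
$$|\hat z\hat\ell_i-\Theta u(x)|\le|\hat z-z_i|\,|\ell_i(w)|+|\hat z|\,|R|\le3\xi|u(x)|+C2^{-n}.$$
When $K=1$, the function $\ell_i$ is constant, and no message for $w$ is needed.

In every case, for large $n$, Lemma 2.2 gives $\delta_\eta(\mathcal K)\le C4^{-n}$ with $n/\Gamma_d(1/p)+O(\log n)$ bits. Letting $p\downarrow\eta$ shows that the lower limit in the theorem is at least $2\Gamma_d(1/\eta)$. ∎

### C.4 Proof of Proposition 3.4

**Part 1.** Let $Z$ be an independent standard normal variable, and put $\phi_t=U+2^{-t}Z$ for $t\ge0$. Given $(\omega,\phi_t)$, the pair $(S,Y)$ is still the output of the channel on input $W$. Apply (4) to the conditional law of $W$ and average, using $\mathbb E[\phi_t^2]\le2$:
$$\operatorname{mmse}(U\mid O,\phi_t)\le(1-\eta+2\xi)4^{-t}+C\xi^{-2}\delta.$$
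Put $J(t)=I(U;\phi_t\mid O)$. Fact A.2, applied conditionally on $O$, gives
$$J(k')-J(k)\le(1-\eta+2\xi)(k'-k)+C4^{k'}\xi^{-2}\delta.$$

Let $U_k=\lfloor2^kU\rfloor$, so that $\mathbb E[D_k]=k-H(U_k\mid O)$. It remains to show that $|J(k)-H(U_k\mid O)|\le C$. By the chain rule,
$$-H(U_k\mid\phi_k)\le J(k)-H(U_k\mid O)\le I(U;\phi_k\mid U_k,O).$$
The right side is at most $1/2$, the capacity of a Gaussian channel with signal-to-noise ratio one. The left side is bounded because the integer $U_k-\lfloor2^k\phi_k\rfloor$ has size at most $|Z|+1$, and hence has bounded entropy.

**Part 2.** The first two bounds hold because $q_k\le2^k$ and $q_{k'}\le2^{k'-k}q_k$. The other two follow from
$$\mathbb E[1/q_k(U)\mid O]=|\{q_k>0\}|\le2,\qquad\mathbb E[q_k(U)/q_{k'}(U)\mid O]\le\int q_k=1.$$

**Part 3.** Let $f$ be the conditional density of $W$ given $(S,Y)$. By Bayes' rule,
$$\|f\|_2^2\le\|f\|_\infty\le\frac1{|\mathbb B|\,\mathbb P(Y\mid S)}.$$
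The message takes at most $2^b$ values, so $\mathbb E\|f\|_2^2\le C2^b$.

Fix a real Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-1,1]$. Put $\kappa_k=2^k\kappa(2^k\,\cdot)$, $q^{\rm lo}=q*\kappa_k$ and $q^{\rm hi}=q-q^{\rm lo}$. We have $\hat q(\zeta)=\hat f(\zeta\omega)$, and $\omega$ is independent of $f$. Plancherel's theorem and polar coordinates give
$$\mathbb E\|q^{\rm hi}\|_2^2\le C\,\mathbb E\int_{|z|\ge2^k}|\hat f(z)|^2|z|^{1-d}\,\mathrm dz\le CN,\qquad N:=2^{b-(d-1)k}.\tag{7}$$

Next, sum over the dyadic intervals $I$ of length $2^{-k}$ and use the decay of $\kappa$:
$$\mathbb E\Big[\frac{|q^{\rm lo}(U)|}{q_k(U)}\,\Big|\,O\Big]\le\sum_I|I|\sup_I|q^{\rm lo}|\le\sup_v\sum_I|I|\sup_{x\in I}|\kappa_k(x-v)|\le C.$$
Also $\mathbb E[q_{k'}(U)/q(U)\mid O]\le1$. By Markov's inequality, outside an event of probability $C2^{-t}$,
$$|q^{\rm lo}(U)|\le2^tq_k(U)\qquad\text{and}\qquad q_{k'}(U)\le2^tq(U).$$

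Suppose these bounds hold and the event in Part 3 occurs. Then $q(U)>2^{t+1}\max\{q_k(U),N\}$, and so $q^{\rm hi}(U)\ge q(U)/2>2^tN$. Given $O$, this last event has probability at most
$$\int_{\{q^{\rm hi}>2^tN\}}2q^{\rm hi}\le\frac{2\|q^{\rm hi}\|_2^2}{2^tN}.$$
Taking expectations and using (7) completes the proof. ∎

### C.5 Proof of Theorem 3.1: Converse

There is nothing to prove if $d=0$, so let $d\ge1$.

**Step 1: Reduction to (4).** Let $\mathcal K$ be a $b$-bit channel with $\delta_\eta(\mathcal K)\le\delta$.

If $M$ contains a ball $\mu_0+r\mathbb B$, feed $X=\mu_0+rW$ to $\mathcal K$. Then $\mathbb E[X]\in M$. Apply Lemma 2.3 to $\ell(x)=\omega\cdot(x-\mathbb E[X])/r$, with $L=\sqrt K/r$. Since $\operatorname{Var}(\omega\cdot W)\le\mathbb E[(\omega\cdot W-\phi)^2]$, we obtain (4).

If $M=\{\mu\}$, let $\varepsilon$ be an independent fair sign. Feed $X=\mu+r\varepsilon\,(W,1)$ to $\mathcal K$, with $r=1/A$. Then $X\in\mathcal X$ and $\mathbb E[X]=\mu$. Apply Lemma 2.3 to $\ell(x)=(\omega,-\phi)\cdot(x-\mu)/r$, with $L^2=K(1+\phi^2)/r^2$. Here $\ell(X)=\varepsilon(\omega\cdot W-\phi)$. Adding $\varepsilon$ to the public seed can only reduce the mmse, so we again obtain a $b$-bit channel satisfying (4).

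**Step 2: A limiting profile.** Let $0<T<\Gamma_d(\infty)$. Suppose there are $b$-bit channels with $\delta_\eta(\mathcal K)\le4^{-Tb}$ along a sequence $b\to\infty$. Since $\Gamma_d(1/\eta)<\Gamma_d(\infty)$, it suffices to show that $T\le\Gamma_d(1/\eta)$.

Fix $m$, and put $t_i=iT/m$ for $0\le i\le m$. By Part 2 of Proposition 3.4, the variables $D_{\lfloor t_ib\rfloor}/b$ are uniformly integrable. Along a subsequence, they converge jointly in law to a vector $(\bar D_0,\dots,\bar D_m)$, and their means converge too. Parts 2 and 3, the latter with $t=\sqrt b$, show that almost surely
$$\bar D_0=0,\qquad0\le\bar D_i-\bar D_{i-1}\le T/m,\qquad\bar D_m\le\max\{\bar D_i,\ 1-(d-1)t_i\}.\tag{8}$$
Let $g$ be the random step function equal to $(m/T)(\bar D_i-\bar D_{i-1})$ on $(t_{i-1},t_i]$. Then $0\le g\le1$. Since $\xi$ is arbitrary, Part 1 gives $\mathbb E[g(t)]\ge\eta$ for all $t\in(0,T]$.

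**Step 3: Weighting the scales.** Let $F$ be the inverse of $\Gamma_d$. It is increasing and convex, with $F(0)=0$ and $F(1/d)=1$. By (3), $F(t)-F(dt-1)=1$ for $1/d\le t\le T$.

Suppose $g$ is not identically zero, and let $(t_i,t_{i+1}]$ be the last interval on which it is positive. Then $\bar D_m>\bar D_i$, so (8) gives
$$\int_0^{t_i}g=\bar D_i\le1-(d-1)t_i.$$
Since $F'$ is nondecreasing, the integral $\int_0^{t_i}gF'$ is largest when this mass is pushed as far right as possible. Thus
$$\int_0^{t_i}gF'\le F(t_i)-F\big((dt_i-1)_+\big)\le1.$$
The last interval contributes at most $F'(T)T/m$, where $F'(T)$ is the left derivative. Hence $\int_0^TgF'\le1+F'(T)T/m$ almost surely, and this also holds when $g\equiv0$. Taking expectations,
$$\eta F(T)\le1+F'(T)T/m.$$
Letting $m\to\infty$ gives $F(T)\le1/\eta$, that is, $T\le\Gamma_d(1/\eta)$. ∎

## D Deferred Proofs from Section 4

### D.1 Proof of Proposition 4.1

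**Lower bound.** Suppose a channel admits the required tests. Fact A.3, applied to its outputs, gives $\mathrm{KL}^{\mathcal K}_{\inf}(P,\mu)\ge\mathrm{KL}_{\inf}(P,\mu)/s$ whenever $\mathrm{KL}_{\inf}(P,\mu)\ge\gamma$. Hence $\delta_{1/s}(\mathcal K)\le\gamma$. The bound follows from Theorem 3.1 and the monotonicity of $\delta_{1/s}(b)$ in $b$.

**Upper bound.** Choose $1/s<\eta<p<1$ with $p$ rational. Use the channel of Appendix C.3 with $n=\frac12\log_2(1/\gamma)+O(1)$, large enough that the error term in (2) is less than $(\eta-1/s)\gamma$. It has $n/\Gamma_d(1/p)+O(\log n)$ bits.

Fix $\mu\in M$, and let $u_1,u_2,\dots$ be dense in $\mathcal U_\mu$. The objective in (1) is concave, is continuous on the interior of $\mathcal U_\mu$, and vanishes at the interior point $0$. Its supremum over the $u_i$ therefore equals $\mathrm{KL}_{\inf}(P,\mu)$. Define
$$\tau_\alpha=\inf\Big\{N:\ \prod_{t\le N}e_{u_i}(S_t,Y_t)\ge2^i/\alpha\ \text{ for some }i\Big\}.$$
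Under the null, each product is a nonnegative martingale with mean one. Ville's inequality and a union bound show that the test has level $\alpha$.

If $\mathrm{KL}_{\inf}(P,\mu)\ge\gamma$, then (2) gives an index $i$ with $\mathbb E_P[\log e_{u_i}]\ge\mathrm{KL}_{\inf}(P,\mu)/s$. The increments $\log e_{u_i}$ are bounded, so Wald's identity yields
$$\mathbb E_P[\tau_\alpha]\le\frac{s\,(\log(2^i/\alpha)+C)}{\mathrm{KL}_{\inf}(P,\mu)}.$$
This is the required guarantee. Letting $p\downarrow1/s$ completes the proof. ∎
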